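# The limits of gradient-based training in the Gaussian random field toy model of deep learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Chouza, Roberts and Zohren proposed replacing a neural network by a squared exponential Gaussian random field in its $N$ parameters and its input. We determine how well this classifier can be trained on an arbitrary set of $n$ distinct inputs when $N$ is large. Algorithms see the field through forward and backward passes and may compute without limit in between.

For every convex loss that is 1-Lipschitz in the whitened outputs, a Brownian control problem gives the best attainable value up to $\varepsilon\sqrt N$. A bounded number of passes attains it, and $o(N/\log(\rho+n))$ passes cannot beat it with final parameters of norm at most $\rho$.

For every labelling we also find a sharp threshold for the number of parameters needed to reach zero training error. Below it the same algorithms fail. Above it, a number of passes logarithmic in $N$ and in the conditioning of the data suffices. The threshold lies between one quarter and one times that of a linear model with the same kernel. On equidistant inputs with balanced labels the capacity is between $10/3$ and $6$ labels per parameter.

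## 1 Introduction

Random landscapes have long served as tractable substitutes for the loss functions of neural networks [1]. Chouza, Roberts and Zohren [2] studied the Gaussian random field (GRF) on $\mathbb R^N$ with covariance $\exp(-r^2/2)$ and showed that one optimally tuned gradient step lowers it to about $-\sqrt{N/e}$. They also put the field in place of an entire network and found experimentally that this "black box" learns to classify. Training must steer many correlated values of the field with the same parameters, and their theory does not say how well that can be done.

Much has been learned since. For a single field, gradient span methods have deterministic limits [3]. For spherical spin glasses, methods with orthogonal increments [4, 5] are optimal among algorithms that are Lipschitz in the disorder [6]. Montanari and Subag [7] found the corresponding threshold for independent Gaussian equations on the sphere. Montanari and Zhou [8] and Huang, Sellke and Sun [9] described the attainable projections of a Gaussian point cloud by stochastic control, with Lipschitz hardness proved in [9].

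The last three works are the closest to ours. They treat independent, identically distributed constraints, whereas a data set makes the constraints dependent. We allow every data set and losses that need not be sums over examples, and our lower bound assumes no stability of the algorithm. In return we treat only the covariance of [2] and convex objectives, and we limit the number of passes, which Lipschitz hardness does not.

Concretely, let $\phi(\beta,\mathbf x)$ be the centred GRF of [2], with parameters $\beta\in\mathbb R^N$. Fix distinct inputs $\mathbf x^1,\dots,\mathbf x^n$, and let $K_{ij}=\exp(-|\mathbf x^i-\mathbf x^j|^2/2)$ be their positive definite kernel matrix. The covariance factorises, so
$$(\phi(\beta,\mathbf x^i))_{i\le n}=K^{1/2}F(\beta),$$
where the *whitened outputs* $F_1,\dots,F_n$ are independent squared exponential GRFs on $\mathbb R^N$.

In one *pass* an algorithm chooses $\beta$, sees $F(\beta)$, chooses $v\in\mathbb R^n$ and sees $\nabla\langle v,F\rangle(\beta)$. After $k$ passes it returns $\hat\beta$. Its choices are arbitrary measurable functions of the data, a random seed and earlier answers. A step of minibatch gradient descent, or of Adam, costs one pass. We do not count computation between passes.

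Section 2 describes what passes reveal and introduces the control problem. Section 3.1 proves that its value is a lower bound on the loss, and Section 3.2 gives a matching algorithm. In Section 3.3 we find the number of parameters needed to classify every example correctly, and in Section 3.4 we compare it with a linear model. Section 4 works out a synthetic data set.

## 2 Gaussian random fields and Brownian controls

We write $|\cdot|$ for Euclidean norms, $\|\cdot\|$ for $L^2$ norms, $\Pi$ for Euclidean projections and $g$ for a standard Gaussian vector. For $T$ in the unit ball of $\mathbb R^n$, let $\operatorname{wd}(T)=\mathbb E\sup_{v\in T}\langle v,g\rangle$. We use three standard facts.

**(F1)** For $\rho\ge1$, with probability at least $1-e^{-N}$, the gradient and Hessian of $\langle v,F\rangle$ have operator norm $O(\operatorname{wd}(T)+\rho\sqrt N)$ for all $v\in T$ and $|\beta|\le\rho$. Indeed, the first two derivatives in a unit direction $z$ have bounded variance and are $O(1)$-Lipschitz in $(v,\beta,z)$ as elements of $L^2$. The Sudakov–Fernique and Borell–TIS inequalities [10] then apply.

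**(F2)** If $G$ is a standard Gaussian $p\times n$ matrix, then with probability at least $1-e^{-t^2/2}$,
$$\inf_{v\in T}|Gv|\ge\sqrt p\,\inf_{v\in T}|v|-\operatorname{wd}(T)-2-t .$$
This is Gordon's comparison [11] together with concentration.

**(F3)** Suppose the law of $Z$ has relative entropy $\mathrm{KL}$ with respect to the standard Gaussian. Then successive conditional quantile maps send $Z$ to a standard Gaussian $Z'$ with $\|Z-Z'\|^2\le2\,\mathrm{KL}$ [12].

### 2.1 Conditioning on passes

Write $F(\beta)=e^{-|\beta|^2/2}H(\beta)$ with $H(\beta)=\sum_{\mathbf p}G_{\mathbf p}\beta^{\mathbf p}/\sqrt{\mathbf p!}$. In any orthonormal coordinates, the $G_{\mathbf p}$ are independent standard Gaussian vectors in $\mathbb R^n$. We condition adaptively, in the spirit of [13, 3].

An *exploration* has stages $j=0,\dots,m$, with $m<N$. Stage $j$ has two parts.

1. If $j\ge1$, choose a unit vector $e_j$ orthogonal to the earlier ones. Reveal $H$ on $S_j=\operatorname{span}(e_1,\dots,e_j)$, where $S_0=\{0\}$.
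2. Choose a subspace $U_j\supseteq U_{j-1}$ of $\mathbb R^n$ of nonrandom dimension. Reveal $\Pi_{U_j}\nabla H$ on $S_j$, where $\nabla H$ is the full $n\times N$ Jacobian.

Each choice depends on the seed and on what has been revealed. Let $\mathcal F_j$ be the information after stage $j$. Let $u_1,u_2,\dots$ be orthonormal vectors successively spanning the $U_j$, with $u_r$ added at stage $j(r)$.

Fix a nonrandom $b\in\mathbb R^m$ and define
$$\theta_j=\sum_{i\le j}b_ie_i,\qquad s_j=\exp\Big(-\sum_{i>j}b_i^2\Big),\qquad c_j=\sqrt{s_j-s_{j-1}},\tag{1}$$
$$X_j=\sqrt{s_0}\,H(\theta_j),\qquad J_j=\sqrt{s_0}\,\nabla H(\theta_j),\qquad q_j=\Pi_{U_{j-1}}J_{j-1}e_j .$$
We take $s_{-1},X_{-1},J_{-1}$ and $b_0q_0$ to be zero. Note that $X_m=F(\theta_m)$ and $\sum_jc_j^2=1$.

**Lemma 1.** *After adding auxiliary Gaussian variables at each stage, the following hold.*

*(a) $X_j-X_{j-1}=b_jq_j+c_jZ_j-\mathcal E_j$, where $Z_j$ is standard Gaussian, $\mathcal F_j$-measurable and independent of $\mathcal F_{j-1}$. Given the field and seed, the $\mathcal E_j$ are independent centred Gaussians whose covariances sum to at most $\Pi_{U_m}$.*

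*(b) There are vectors $g_{lr}\in\mathbb R^N$, each produced at stage $l\vee j(r)$ and standard Gaussian given everything before it, with the following property. If $\bar g_{lr}$ is the projection of $g_{lr}$ on $S_{l\vee j(r)}^\perp$, then $(J_l-J_{l-1})^Tu_r$ has projection $c_l\bar g_{lr}$ on that space. In particular,*
$$\langle u_r,q_j\rangle=\sum_{l<j}c_l\langle\bar g_{lr},e_j\rangle .\tag{2}$$

*Proof.* After stage $j$ we know the coefficients of degree zero in the variables of $S_j^\perp$, and the $U_j$-components of those of degree one. Each revelation exposes a linear subspace of coefficients chosen from the past. By induction, the other coefficients remain conditionally independent standard Gaussians.

The difference $X_j-X_{j-1}$ collects the monomials in the first $j$ variables that contain the $j$th. Its known part is $b_jq_j$. The rest has covariance $c_j^2I-b_j^2s_{j-1}\Pi_{U_{j-1}}$. Adding an auxiliary $\mathcal E_j$ of covariance $b_j^2s_{j-1}\Pi_{U_{j-1}}\preceq c_j^2\Pi_{U_m}$ gives (a).

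The projections in (b) involve disjoint sets of coefficients, first revealed at stage $l\vee j(r)$, and have variance $c_l^2$ per coordinate. Fill in the missing coordinates with auxiliary Gaussians. When $c_l=0$, take $Z_l$ and $g_{lr}$ entirely auxiliary. ∎

### 2.2 The control problem

Let $B$ be a standard Brownian motion in $\mathbb R^n$ on $[0,1]$, and let $\mathbb E_s$ denote conditioning on its path up to time $s$. A *control* is an $\mathbb R^n$-valued function $w(t)$ of the time and the *whole* path, with $\|w\|^2=\mathbb E\int_0^1|w|^2<\infty$. The maps
$$(P_sw)(t)=\mathbf 1_{t\le s}\,\mathbb E_sw(t)$$
are orthogonal projections that increase, strongly continuously, from $0$ to $I$. Call $w$ *admissible* if
$$R_w(s):=\|w-P_sw\|^2\le\log(1/s)\qquad(0<s\le1).$$
By (1), $\log(1/s)$ plays the role of the squared distance still to be travelled.

Let $\mathcal D$ be the $L^2$ closure of $\{\int_0^1w: w\text{ admissible}\}$. It is convex and symmetric. For a loss $L:\mathbb R^n\to\mathbb R$ define
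$$V_N(L)=\inf_{D\in\mathcal D}\ \mathbb E\,L(B_1+\sqrt N\,D).\tag{3}$$
For a square-integrable vector $Y$, also regarded as a control constant in time, put
$$h_{\mathcal D}(Y)=\sup_{D\in\mathcal D}\mathbb E\langle Y,D\rangle,\qquad \Psi(s)=\|P_sY\|^2=s\|\mathbb E_sY\|^2 .$$

**Lemma 2.**

*(a) With $b$ and $s_j$ as in (1), if $\sum_{i\le j}a_i^2\le\Psi(s_{j-1})$ for $1\le j\le m$, then $\sum_ja_jb_j\le h_{\mathcal D}(Y)$.*

*(b) For nondecreasing $\omega>0$ on $(0,1]$,*
$$h_{\mathcal D}(Y)\le\frac12\int_0^1\Big(\omega(s)\frac{ds}s+\frac{d\Psi(s)}{\omega(s)}\Big).$$
*In particular $\|D\|\le2$ on $\mathcal D$.*

*(c) Let $D\in L^2$ and $\nu(s)=\frac d{ds}\|\mathbb E_sD\|^2$. If $\nu\le1$ and $|\mathbb ED|\le\int_0^1\sqrt{(1-\nu(s))/s}\,ds$, then $D\in\mathcal D$.*

*Proof.* (a) Let $r_j\le s_{j-1}$ be the least point with $\Psi(r_j)=\sum_{i\le j}a_i^2$, and set
$$w=\sum_{a_j\ne0}\frac{b_j}{a_j}(P_{r_j}-P_{r_{j-1}})Y .$$
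Then $\langle Y,w\rangle=\sum a_jb_j$ and $R_w(s)\le\sum_{j:\,s_{j-1}>s}b_j^2\le\log(1/s)$.

(b) Cauchy–Schwarz gives $2\langle Y,w\rangle\le\int\omega\,d\|P_sw\|^2+\int\omega^{-1}d\Psi$. The measure $d\|P_sw\|^2$ gives each interval $(s,1]$ no more mass than $ds/s$ does, and $\omega$ is nondecreasing. For the last claim take $\|Y\|=1$ and $\omega=\sqrt s$, and use $\Psi(s)\le s$.

(c) Choose a nonrandom $w_0$ with $\int w_0=\mathbb ED$ and $|w_0(s)|^2\le(1-\nu(s))/s$. Put $D_s=\mathbb E_sD$, and for $\delta>0$ set
$$w(t)=\mathbf 1_{t>\delta}\,w_0(t)+\int_{t\vee\delta}^1\frac{dD_s}s .$$
By Itô's isometry, $R_w(s)=\int_{s\vee\delta}^1(|w_0(t)|^2+\nu(t)/t)\,dt\le\log(1/s)$. Also $\int w=\int_\delta^1w_0+D-D_\delta$, which tends to $D$ as $\delta\to0$. ∎

## 3 Theoretical results

Throughout, $0<\varepsilon<1/4$. "With high probability" means with probability tending to one as $N\to\infty$, uniformly in $n$, the data and the loss.

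### 3.1 Lower bound on the loss after many passes

Lemma 1 writes the outputs as Gaussian noise plus a predictable drift, provided the coordinates $b$ of the final point are fixed in advance. We will condition on these coordinates, which costs little entropy.

**Theorem 1.** *There is $c=c(\varepsilon)>0$ with the following property. Let an algorithm make $k\ge1$ passes and return $|\hat\beta|\le\rho$, where $\rho\ge1$ and $k\log(\rho+n)\le cN$. If $C\subseteq\mathbb R^n$ is closed and convex and $\mathbb P(F(\hat\beta)\in C)\ge e^{-cN}$, then some $D\in\mathcal D$ satisfies*
$$\|\operatorname{dist}(B_1+\sqrt ND,\,C)\|\le\varepsilon\sqrt N .$$
*Consequently, for every convex 1-Lipschitz $L$,*
$$\mathbb P\big(L(F(\hat\beta))\le V_N(L)-2\varepsilon\sqrt N\big)\le e^{-cN}.$$

*Proof.* Run the algorithm inside an exploration with $m=k+1$. Let $S_j$ contain its $j$th point, $U_j$ its $j$th vector $v$, and $S_m$ its output, with $\dim U_j=\min(j,k,n)$.

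*Step 1: the drift.* Fix $b$, an index $j$ and a unit vector $a\in\mathbb R^{\dim U_m}$. Put $\Gamma=\sum_{l<j}\sum_rc_la_r\bar g_{lr}$. Since $\bar g_{lr}\perp e_i$ for $l\ge i$, equation (2) gives
$$\Big\langle\sum_ra_ru_r,\,q_i\Big\rangle=\langle\Gamma,e_i\rangle\qquad(i\le j).$$
The vector $\Gamma$ is a sum of conditionally Gaussian martingale increments with total conditional covariance at most $s_{j-1}I$. Hence $\mathbb Ee^{\langle z,\Gamma\rangle}\le e^{s_{j-1}|z|^2/2}$. Averaging over a Gaussian $z$ gives
$$\mathbb Ee^{t|\Gamma|^2/s_{j-1}}\le(1-2t)^{-N/2}\qquad(0\le t<1/2).$$
Apply Chernoff's bound, a net in $a$ of size $e^{O_\varepsilon(k)}$, and Lemma 1(a). For small $c$, with probability at least $1-e^{-c_1(\varepsilon)N}$,
$$\sum_{i\le j}\langle v,q_i\rangle^2\le(1+\varepsilon)^2Ns_{j-1}|v|^2\quad\text{for all }j,v,\qquad\Big|\sum_j\mathcal E_j\Big|\le\varepsilon\sqrt N .\tag{4}$$

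*Step 2: fixing $b$.* By (F1), $F$ is $O((\rho+n)\sqrt N)$-Lipschitz on the ball of radius $\rho$, except with probability $e^{-N}$. So there is a fixed net in $\mathbb R^m$, of size $\exp(O_\varepsilon(k\log(\rho+n)))$, which on that event contains a $b$ with $|F(\hat\beta)-F(\theta_m)|\le\varepsilon\sqrt N$.

Let $\Omega_b$ be the event that this inequality, (4) and $F(\hat\beta)\in C$ all hold. For small $c$, some $b$ in the net has $\mathbb P(\Omega_b)\ge e^{-\varepsilon^2N}$. Fix it and work from now on under $\mathbb Q=\mathbb P(\cdot\mid\Omega_b)$.

*Step 3: restoring the noise.* By the chain rule, the conditional relative entropies of $Z_j$ given $\mathcal F_{j-1}$ have total mean at most $\varepsilon^2N$. Apply (F3) conditionally. This gives $\mathcal F_j$-measurable standard Gaussians $Z_j'$, independent of $\mathcal F_{j-1}$, with
$$\Big\|\sum_jc_j(Z_j-Z_j')\Big\|^2\le\sum_j\|Z_j-Z_j'\|^2\le2\varepsilon^2N .$$
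Using independent bridges, build a Brownian motion $B$ with increment $c_jZ_j'$ on $[s_{j-1},s_j]$. Set
$$D=\frac{\mathbb E[\sum_jb_jq_j\mid B]}{(1+\varepsilon)\sqrt N}.$$

*Step 4: $D\in\mathcal D$.* Let $Y$ be any square-integrable function of $B$, and put $a_i=\mathbb E\langle Y,q_i\rangle/((1+\varepsilon)\sqrt N)$. For $i\le j$ the vector $q_i$ is $\mathcal F_{j-1}$-measurable, so $Y$ may be replaced by $\mathbb E_{s_{j-1}}Y$ in $a_i$. Jensen's inequality and (4) give $\sum_{i\le j}a_i^2\le\Psi(s_{j-1})$. By Lemma 2(a), $\mathbb E\langle Y,D\rangle\le h_{\mathcal D}(Y)$. The Hahn–Banach theorem now gives $D\in\mathcal D$.

Finally, $\mathbb E[F(\hat\beta)\mid B]$ lies in $C$, and its $L^2$ distance from $B_1+\sqrt ND$ is at most $(1+1+\sqrt2+2)\varepsilon\sqrt N$. Rescaling $\varepsilon$ proves the first claim. For the second, take $C$ to be a sublevel set of $L$. ∎

### 3.2 An optimal training algorithm

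**Theorem 2.** *For every convex 1-Lipschitz $L$ there is an algorithm with $O_\varepsilon(1)$ passes and $|\hat\beta|^2=O(\log(1/\varepsilon))$ such that, with high probability,*
$$L(F(\hat\beta))\le V_N(L)+\varepsilon\sqrt N .$$

*Proof.* It suffices to obtain an error $O(\varepsilon\sqrt N)$.

*Step 1: a finite grid.* Take an admissible $w$ within $\varepsilon\sqrt N$ of the infimum (3). We have $\|\int(P_{e^{-i}}-P_{e^{-i-1}})w\|\le e^{-i/2}\sqrt{i+1}$. So for an integer $\tau_0=O(\log(1/\varepsilon))$ we may replace $w$ by $\sqrt{1-2\varepsilon}\,(w-P_{e^{-\tau_0}}w)$.

Choose $m=m(\varepsilon)$ with $(1-\varepsilon)^{m-1}\tau_0\le\varepsilon^2$. Put $\tau_m=0$ and, for $j\le m-2$,
$$\tau_{j+1}=R_w(e^{-\tau_j})+\varepsilon\tau_j\in[\varepsilon\tau_j,(1-\varepsilon)\tau_j].$$
Let $b_j=\sqrt{\tau_{j-1}-\tau_j}$, so that $s_j=e^{-\tau_j}$. All $b_j,c_j,s_j$ are bounded below in terms of $\varepsilon$. The recursion gives
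$$\|(P_{s_j}-P_{s_{j-1}})w\|^2\le b_{j+1}^2\quad(j<m),\qquad\|w-P_{s_{m-1}}w\|\le\varepsilon .$$
Discard the last piece. The piece with $j=0$ vanishes, and each other piece splits orthogonally as
$$\mathbf 1_{(s_{j-1},s_j]}\,\mathbb E_{s_{j-1}}w+\mathbf 1_{(0,s_j]}\,(\mathbb E_{s_j}-\mathbb E_{s_{j-1}})w .$$
Integrate in time, multiply by $\sqrt N$, and condition on the grid increments $c_jZ_j$ of $B$. We obtain a process
$$\xi_j=\xi_{j-1}+c_jZ_j+d_j,\qquad d_j=c_jA_j+\sqrt{s_j}\,M_j,\qquad\xi_{-1}=d_m=0 .$$
Here $A_j$ is a function of $Z_{<j}$, and $M_j$ is a function of $Z_{\le j}$ with mean zero given $Z_{<j}$. By Cauchy–Schwarz,
$$Na_j^2:=\|A_j\|^2+\|M_j\|^2\le Nb_{j+1}^2.\tag{5}$$
By convexity, $\mathbb EL(\xi_m)\le V_N(L)+O(\varepsilon\sqrt N)$.

*Step 2: Lipschitz controls.* Among all such processes satisfying (5), minimise $\mathbb EL(\xi_m)+(\varepsilon\sqrt N/\tau_0)\sum a_j^2$. The penalty is at most $\varepsilon\sqrt N$. The zero control is strictly feasible, so Lagrange multipliers exist. The solution is therefore the unique unconstrained minimiser of
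$$\mathbb EL(\xi_m)+\sum_j\frac{\omega_j}2\big(\|A_j\|^2+\|M_j\|^2\big)$$
for some $\omega_j>0$.

Solve this problem by backward induction, with value functions $L_j$ of the state $\xi_j$. Each $L_j$ with $j<m$ is convex and differentiable, being a Gaussian convolution or a Moreau envelope. Given $\xi_{j-1}$, minimise first over $M_j$. Then $\xi_{j-1}+c_jA_j$ is a proximal map of $\xi_{j-1}$, so $c_jA_j$ is 1-Lipschitz in $\xi_{j-1}$.

Let $p=\nabla L_j(\xi_j)$, with conditional mean $\bar p$ given $Z_{<j}$. The optimality conditions are $\omega_jA_j=-c_j\bar p$ and $\omega_jM_j=-\sqrt{s_j}\,(p-\bar p)$. They give
$$\xi_j+\frac{s_j}{\omega_j}\nabla L_j(\xi_j)=\xi_{j-1}+c_jZ_j-\frac{s_{j-1}}{c_j}A_j .$$
The map on the left has a 1-Lipschitz inverse. Hence all $\xi_j,A_j,M_j$ are $O_\varepsilon(1)$-Lipschitz in $(Z_0,\dots,Z_m)$.

Put $W_{jl}=\mathbf 1_{l=j}A_j+\mathbf 1_{l\le j}\,c_lM_j/\sqrt{s_j}$, so that $\sum_lc_lW_{jl}=d_j$. Then
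$$\frac1N\sum_l\langle W_{jl},W_{il}\rangle=a_j^2\mathbf 1_{i=j}+o(1).\tag{6}$$
Here and below the errors are in probability. The mean in (6) follows from the martingale property, and the Gaussian Poincaré inequality bounds the variance by $O_\varepsilon(1/N)$. Likewise $L(\xi_m)$ has variance $O_\varepsilon(1)$.

*Step 3: the algorithm.* Start at $\theta_0=0$. At $\theta_j$, read $X_j$ and compute
$$\hat Z_j=(X_j-X_{j-1}-\hat d_{j-1})/c_j ,$$
where $\hat d_{-1}=0$ and hats on controls mean evaluation at $\hat Z$. Two passes, at $\theta_j$ and $\theta_{j-1}$, and a fresh Gaussian $g_j'$ give the vector
$$\frac{(J_j-J_{j-1})^T\hat A_j}{Nc_j}+\frac{J_j^T\hat M_j}{N\sqrt{s_j}}+\sqrt{\frac{b_{j+1}^2-a_j^2}N}\,g_j' .$$
Let $e_{j+1}$ be its normalised projection on $S_j^\perp$, and move to $\theta_{j+1}$. Return $\theta_m$, which has squared norm $\tau_0$.

To analyse this, take $U_j$ of dimension $\min(2j+2,n)$ containing $\hat A_j$ and $\hat M_j$, and take $Z_j$ from Lemma 1. By Lemma 1(b), the vector above has the same projection on $S_j^\perp$ as
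$$\gamma_j=\frac1N\sum_{l,r}\langle u_r,\hat W_{jl}\rangle\,g_{lr}+\sqrt{\frac{b_{j+1}^2-a_j^2}N}\,g_j' .$$
Thus $e_1,e_2,\dots$ is the Gram–Schmidt sequence of $\gamma_0,\gamma_1,\dots$. The boundedly many independent vectors $g_{lr},g_j'$ have Gram matrix $N(I+o(1))$.

Suppose $\hat Z_i=Z_i+o(\sqrt N)$ for $i\le j$, as holds for $j=0$. Then (6) holds with hats up to index $j$. So $\gamma_0,\dots,\gamma_j$ are asymptotically orthogonal with lengths $b_1,\dots,b_{j+1}$, and $b_{j+1}e_{j+1}=\gamma_j+o(1)$. By (2),
$$b_{j+1}q_{j+1}=\sum_lc_l\hat W_{jl}+o(\sqrt N)=\hat d_j+o(\sqrt N).$$
Lemma 1(a) gives $\hat Z_{j+1}=Z_{j+1}+o(\sqrt N)$, which closes the induction. Therefore $F(\theta_m)=\xi_m+o(\sqrt N)$. ∎

For $n=1$ and $L(z)=z$, Lemma 2(b,c) gives $V_N=-2\sqrt N$. This is $2\sqrt e$ times the one-step value of [2], and it agrees with the known spin glass threshold [6] on large spheres. For the mean cross-entropy used in [2], Theorems 1 and 2 determine the optimal loss up to $O(\varepsilon\sqrt{N\lambda_{\max}(K)/n})$.

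### 3.3 The number of parameters needed to fit a data set

An error of $\varepsilon\sqrt N$ in the whitened outputs can change many labels when $K$ has large eigenvalues. We now remove it. For labels $y\in\{\pm1\}^n$ and a margin $\kappa\ge0$, let
$$C=\{z: y_i(K^{1/2}z)_i\ge\kappa\text{ for all }i\}.$$
This set is nonempty, closed and convex, and $tC\subseteq C$ for $t\ge1$. Define
$$N_*=\min\{N\in[0,\infty): B_1+\sqrt ND\in C\text{ a.s. for some }D\in\mathcal D\}.$$
It is finite by Lemma 2(c), and the minimum is attained because $\mathcal D$ is weakly compact. The next lemma turns an approximate solution into an exact one that can also absorb a little further noise.

**Lemma 3.** *Let $0<\eta\le1/9$, let $N>0$ be real and put $N'=(1+8\eta)N$. Suppose $\|\operatorname{dist}(B_1+\sqrt ND,C)\|<\eta^4\sqrt N$ for some $D\in\mathcal D$. Then $N_*\le N'$. Moreover, there are $\sigma\in[\eta^3,1]$, $X^*\in B_1+\sqrt{N'}\mathcal D$, an independent Gaussian $g$ and a function $\Xi$ of $(X^*,g)$ such that*
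$$X^*+\sigma g+\Xi\in C,\qquad\mathbb E[\Xi\mid X^*]=0,\qquad\|\Xi\|\le\sigma\sqrt{N'} .$$

*Proof.* We may assume $D=\int w$ with $w$ admissible. Let $t_0=e^{-\eta^4}$. Then $\|\int_{t_0}^1w\|^2\le(1-t_0)R_w(t_0)\le\eta^8$. So there is $\mathcal E$ with $\|\mathcal E\|\le2\eta^4$ such that
$$X=B_1+\sqrt N\int w'\in C,\qquad w'=\mathbf 1_{t\le t_0}(w+\mathcal E/t_0).$$
For $\tau\ge\eta^6$ we have $R_{w'}(e^{-\tau})\le(\sqrt\tau+3\eta^4)^2\le(1+7\eta)\tau$.

Let $\tau$ maximise $R_{w'}(e^{-\tau})-(1+8\eta)\tau$ over $[\eta^6,\infty)$. The maximum is at least $-2\eta^6$ and at most $-\eta\tau$. Hence $\tau\le2\eta^5$, and $s=e^{-\tau}\ge t_0$.

For the Brownian motion $\hat B_t=B_{st}/\sqrt s$, consider the control $\hat w(t)=\sqrt s\,(P_sw')(st)$. By maximality,
$$R_{\hat w}(t)=R_{w'}(st)-R_{w'}(s)\le(1+8\eta)\log(1/t).$$
Also $X^*:=\hat B_1+\sqrt N\int\hat w=\mathbb E_sX/\sqrt s$ lies in $C$. Thus $N_*\le N'$.

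Finally, $X/\sqrt s=X^*+\sigma g+\Xi\in C$, where $\sigma^2=e^\tau-1$ and $\Xi=\sqrt{N/s}\int_0^s(w'-P_sw')$. We have $\mathbb E_s\Xi=0$ and $\|\Xi\|^2\le NR_{w'}(s)\le N'\sigma^2$. Replace $\Xi$ by its conditional mean given $(X^*,g)$. ∎

**Theorem 3.** *For all distinct inputs, all labels and every $\kappa\ge0$:*

*(a) If $N\le(1-\varepsilon)N_*$, an algorithm as in Theorem 1, for a suitable $c(\varepsilon)>0$, achieves $\min_iy_i\phi(\hat\beta,\mathbf x^i)\ge\kappa$ with probability at most $e^{-cN}$.*

*(b) If $N\ge(1+\varepsilon)N_*$, some algorithm with $O_\varepsilon(\log(N+y^TK^{-1}y))$ passes and $|\hat\beta|=O_\varepsilon(1)$ achieves $\min_iy_i\phi(\hat\beta,\mathbf x^i)>\kappa$ with high probability.*

The algorithm of (b) belongs to the class in (a) whenever $\log(N+y^TK^{-1}y)\log(n+1)=o(N)$.

*Proof.* Part (a) follows from Theorem 1 with accuracy $\eta^4/2$ and Lemma 3, taking $\eta=\varepsilon/9$.

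For (b), first raise the margin by $\delta=(y^TK^{-1}y)^{-1/2}$. This translates $C$ by a unit vector, so it raises $\sqrt{N_*}$ by at most $1/2$, by Lemma 2(c). The rows of $K^{1/2}$ are unit vectors, so it suffices to come within $\delta/2$ of the new set, which we again call $C$.

For large $N$, Lemma 3 supplies $X^*,\sigma,\Xi$ with $N'\le(1-\varepsilon/4)N$ and with $\sigma$ bounded below in terms of $\varepsilon$. Let $N_1=\lfloor(1-\varepsilon/8)N\rfloor$. Let $\lambda$ be a large constant depending on $\varepsilon$, and write $o_\lambda(1)$ for terms that vanish as $\lambda\to\infty$.

*Step 1: approaching $C$.* Define
$$\mu(x)=\inf_{\Xi:\ \mathbb E\Xi(g)=0}\ \mathbb E\big[\,|\Xi(g)|+\lambda\operatorname{dist}(x+\sigma g+\Xi(g),C)\big].$$
This function is convex and $\lambda$-Lipschitz, and $V_{N_1}(\mu)\le\mathbb E\mu(X^*)\le\sigma\sqrt{N'}$. Apply Theorem 2 to $\mu/\lambda$ with accuracy $\lambda^{-2}$, using the first $N_1$ parameters and keeping the others at zero.

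With high probability we obtain $\beta^*$, $x^*=F(\beta^*)$ and a centred $\Xi(g)$ with
$$\mathbb E|\Xi|\le\sigma\sqrt{N'}+2\sqrt N/\lambda,\qquad\mathbb E\operatorname{dist}(x^*+\sigma g+\Xi,C)\le2\sqrt N/\lambda .\tag{7}$$
Put $f(\beta)=\operatorname{dist}(F(\beta),C)$. Jensen's inequality gives $f(\beta^*)\le2\sqrt N/\lambda$.

*Step 2: the nearby normals of $C$.* Let $h_C$ be the support function of $C$, and let $T=\{|v|\le1:h_C(v)<\infty\}$. Then
$$\operatorname{dist}(x,C)=\max_{v\in T}\big(\langle v,x\rangle-h_C(v)\big).$$
Since $tC\subseteq C$ for $t\ge1$, we have $h_C\le0$ on $T$. Hence $\operatorname{wd}(T)\le\mathbb E\operatorname{dist}(g,C)\le2\sqrt N$. By (F1), with high probability all $\langle v,F\rangle$ with $v\in T$ have gradient and Hessian bounded by $\Lambda\sqrt N$ within distance one of $\beta^*$, where $\Lambda=O(\sqrt{\log\lambda})$.

Let $r=\lambda^{-1/2}$. If $|\beta-\beta^*|\le r$ and $f(\beta)>0$, then $\nabla f(\beta)=\nabla F(\beta)^Tv$ for the maximising $v$, which belongs to
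$$T^*=\{|v|=1: h_C(v)\le\langle v,x^*\rangle+\Lambda r\sqrt N\}.$$
Let $U=U_m$ be the last subspace of the exploration in Step 1. Its dimension is bounded. Split $T^*$ into boundedly many pieces, on each of which $\Pi_Uv$ and $|\Pi_{U^\perp}v|$ are within $r$ of fixed values $u$ and $a$. On such a piece,
$$\sigma\langle v,g\rangle\le-\langle u,\Xi\rangle+(a+2r)|\Xi|+\operatorname{dist}(x^*+\sigma g+\Xi,C)+\Lambda r\sqrt N .$$
Since $\Xi$ is centred, (7) bounds the width of the piece by $a\sqrt{N'}+o_\lambda(1)\sqrt N$.

*Step 3: the slope of $f$.* Condition on the exploration, which concerns only the field on $\mathbb R^{N_1}$. On the orthogonal complement of $S_m+J_m^TU$ in $\mathbb R^{N_1}$, the component of $\nabla F(\beta^*)^Tv$ is $G_1\Pi_{U^\perp}v$. Its last $N-N_1$ coordinates are $G_2v$. Both $G_1$ and $G_2$ are built from unrevealed coefficients and are standard Gaussian.

Apply (F2) to each matrix and each piece, with $t=N^{1/4}$. With high probability, for all $v\in T^*$,
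$$|\nabla F(\beta^*)^Tv|\ge\max\Big\{a\big(\sqrt{N_1}-\sqrt{N'}\big),\ \sqrt{N-N_1}-a\sqrt{N'}\Big\}-o_\lambda(1)\sqrt N .$$
For large $\lambda$ this is at least $2\ell\sqrt N$, where $\ell>0$ depends only on $\varepsilon$. The Hessian bound then gives $\ell\sqrt N\le|\nabla f|\le\Lambda\sqrt N$ wherever $f>0$ within distance $r$ of $\beta^*$.

*Step 4: gradient descent.* We finish with the argument for sharp weakly convex functions in [14]. Let $d$ be the distance from $\beta$ to a nearest zero $\bar\beta$ of $f$. Following the normalised gradient flow shows that $d\le d_0:=2/(\ell\lambda)$ at $\beta^*$. Together with the Lipschitz bound, it also shows that
$$\ell\sqrt N\,d\le f\le\Lambda\sqrt N\,d\qquad\text{whenever }|\beta-\beta^*|\le r/2\text{ and }d\le d_0 .$$
At such a point, Taylor expansion of $\langle v,F\rangle-h_C(v)$, which is nonpositive at $\bar\beta$, gives
$$\langle\nabla f,\beta-\bar\beta\rangle\ge f-\Lambda\sqrt Nd^2/2\ge3f/4 .$$
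The step $\beta\mapsto\beta-f\nabla f/(\Lambda^2N)$ costs one pass and has length at most $d$. It reduces $d^2$ by at least $f^2/(2\Lambda^2N)\ge\ell^2d^2/(2\Lambda^2)$.

Starting from $\beta^*$, the total distance travelled is at most $4\Lambda^2d_0/\ell^2<r/2$, so these estimates remain valid. After $O_\varepsilon(\log(N/\delta))$ steps, $f\le\delta/2$. ∎

### 3.4 Comparison with a linear model

Let $\Delta^2=\mathbb E\operatorname{dist}(g,C)^2$. For $\kappa=0$ this is the statistical dimension of the polar cone of $C$. Up to a window of order $\sqrt n$, it is the dimension at which a random subspace begins to meet $C$ nontrivially [15]. It is therefore the number of Gaussian random features with kernel $K$ that a linear classifier needs to separate the data.

**Theorem 4.** *For all distinct inputs, all labels and every $\kappa\ge0$,*
$$\Delta^2/4\le N_*\le\Delta^2 .$$
*For every data set, $N_*/\Delta^2\to1/4$ as $\kappa\to\infty$.*

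*Proof.* The lower bound follows from $\|D\|\le2$ on $\mathcal D$.

For the upper bound, let $\psi(x)=x-\Pi_Cx$ and $D=-\psi(B_1)$. The Jacobian $\nabla\psi$ is almost everywhere symmetric with eigenvalues in $[0,1]$. Also $\langle\psi(x),\Pi_Cx\rangle\le0$, because $2\Pi_Cx\in C$. Gaussian integration by parts gives
$$\mathbb E\operatorname{tr}\big[(\nabla\psi)^2\big]\le\mathbb E\operatorname{tr}\nabla\psi=\mathbb E\langle g,\psi(g)\rangle\le\Delta^2 .$$
By the Clark–Ocone formula, $\nu(s)=\mathbb E\operatorname{tr}[(\mathbb E_s\nabla\psi(B_1))^2]$. So $a(s)=\Delta^2-\nu(s)$ is nonnegative and nonincreasing, with integral $|\mathbb ED|^2$. Since $sa(s)\le\int_0^sa$,
$$\int_0^1\sqrt{a(s)/s}\,ds\ge\int_0^1a(s)\Big(\int_0^sa\Big)^{-1/2}ds=2|\mathbb ED| .$$
Lemma 2(c) gives $D/\Delta\in\mathcal D$, so $N_*\le\Delta^2$.

Finally, let $z_0$ be the shortest vector with margin one. Jensen's inequality gives $\Delta\ge\kappa|z_0|$. Adding $\kappa z_0$ to a solution with margin zero gives $\sqrt{N_*}\le\sqrt n+\kappa|z_0|/2$. ∎

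## 4 Results on a synthetic data set

Take inputs at a fixed common distance from one another, such as orthonormal vectors, with balanced labels and $\kappa=0$. For a scalar Brownian motion $W$, define
$$\alpha_*=\max\{\alpha: W_1+D/\sqrt\alpha\ge0\text{ a.s. for some }D\in\mathcal D\}.$$

**Theorem 5.** *For these data, $n/N_*\to\alpha_*$ as $n\to\infty$, and $10/3\le\alpha_*<6$.*

*Proof.* Here $C=\{z:y_i(z_i+t(z))\ge0\text{ for all }i\}$, where $t(z)$ is a multiple of $\sum_iz_i$.

Apply the optimal scalar solution to each $y_iB^i$. This gives $X\in B_1+\sqrt{n/\alpha_*}\,\mathcal D$ with $y_iX_i\ge0$ and $\|\sum_iX_i\|=O(\sqrt n)$. Increasing the margins of one class until the sum vanishes moves $X$ into $C$ by $O(1)$ in $L^2$. By Lemma 3, $N_*\le(1+o(1))n/\alpha_*$.

Conversely, let $X=B_1+\sqrt{N_*}D\in C$. Averaging the constraints over each class gives $|t(X)|\le\sqrt{2/n}\,|X|$, so $\|t(X)\|=O(1)$. Condition the $i$th constraint on $y_iB^i=W$ and average over $i$. The result is
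$$W_1+\sqrt{N_*/n}\,\bar D+\bar t\ge0,\qquad\bar D=n^{-1/2}\sum_iy_i\,\mathbb E[D_i\mid y_iB^i=W].$$
This conditioning commutes with $P_s$, so $\bar D\in\mathcal D$ by Cauchy–Schwarz. Balance and independence give $\|\bar t\|^2\le\operatorname{Var}(t(X))/n\to0$. Weak compactness yields $\liminf N_*/n\ge1/\alpha_*$.

For the lower bound on $\alpha_*$, let $z=0.5244\ldots$ be the $0.7$-quantile of the normal law and take $D=(W_1+z)_+-W_1$. Then $\nu(s)=\|\mathbb E_s\mathbf 1_{W_1<-z}\|^2$. It is convex by its Hermite expansion, with $\nu(0)=0.09$ and $\nu(1)=0.3$. Hence
$$\int_0^1\sqrt{\frac{0.3-\nu(s)}s}\,ds\ge\frac\pi2\sqrt{0.21}>0.719>0.715>\mathbb ED>0 .$$
By Lemma 2(c), $D/\sqrt{0.3}\in\mathcal D$.

For the upper bound, test the defining inequality against $Y=(-W_1)_+$. This gives $\alpha_*\le4h_{\mathcal D}(Y)^2$. By the Hermite expansion, $\Psi'(s)=\frac1{2\pi}+\frac s2+\cdots$ has nonnegative coefficients with sum $\mathbb EY^2+\mathbb P(W_1<0)=1$. Therefore
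$$\Psi'(s)\le\frac1{2\pi}+\frac s2+\Big(\frac12-\frac1{2\pi}\Big)s^2\le\Big(\frac25+\frac{5s}8\Big)^2 .$$
Lemma 2(b) with $\omega=\sqrt s\,(2/5+5s/8)$ gives $h_{\mathcal D}(Y)\le73/60$, so $\alpha_*<5.93$. ∎

The capacity thus exceeds the perceptron's two labels per parameter [16]. It is a limit of training only. The ball of radius $N^2$ contains $N^N$ points at mutual distance at least $N$. Each fits these labels with probability at least $e^{-O(n)}$, and their outputs are pairwise independent up to total variation $e^{-\Omega(N^2)}$. By Chebyshev's inequality, for every fixed ratio $n/N$ this ball contains a perfect classifier with high probability. When the ratio exceeds $\alpha_*$, Theorem 3 shows that $o(N/\log N)$ passes find one with exponentially small probability.

## 5 Conclusion

A single convex control problem governs the training of the black box classifier on every data set. Sections 3.1 and 3.2 showed that a bounded number of passes attains its value to leading order, and that nearly linearly many do no better. Section 3.3 turned this into a sharp threshold for zero training error. Section 3.4 showed that the nonlinearity of the field saves at most a factor of four in parameters, and Section 4 gave data on which the saving is at least $5/3$.

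Several questions remain. We have not shown that the optimal controls can be computed efficiently for general data, and $\alpha_*$ is only bracketed. It would also be interesting to know whether plain minibatch gradient descent reaches $N_*$.
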